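# What an optimal mass transport prior recovers in tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mass transport is used in tomography to let a deformed earlier scan compensate for missing measurements. In this work we ask which deformations such a prior can undo, and how accurately. Suppose that the deformation is the gradient of an analytic, strongly convex function, while the image is arbitrary. For every finite set of angles and every noise level we determine the worst-case error up to logarithmic factors, and we show that no method does better. The error decays exponentially in the number of exact views. For noisy limited-angle data it obeys a Hölder law with an explicit exponent, whereas $L^2$ and total variation regularization are at best logarithmic, even for translations. The gradient condition is necessary. The transport prior has no Hölder rate for any other analytic deformation, and adding a single small rotation to the class destroys the rate for every method.

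## 1. Introduction

Optimal mass transport compares two images by the work needed to move one onto the other. This makes it a natural tool when an object has been deformed between two observations. In this work we determine how much missing tomographic data such a comparison can replace.

Reconstruction from a limited range of angles is severely ill-posed. The singular values decay exponentially [10], edges that are not tangent to a measured ray are invisible [21], and stability estimates under finite smoothness are logarithmic [7]. Wasserstein stability from restricted directions, without a prior image, is studied in [24].

When an earlier scan $\mu_0$ is available, one can penalize the transport cost from $\mu_0$, as proposed in [1, 3]. Karlsson and Ringh [15] developed a splitting method for the discrete version of

$$
\min_{\mu}\; T_\epsilon(\mu_0,\mu)+\beta\,\mathrm{TV}(\mu)\qquad\text{subject to}\quad \|A\mu-b\|\le\kappa, \tag{1.1}
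$$

where $T_\epsilon$ is the entropy regularized transport cost and $A$ is a partial Radon transform. In their experiment with aperture $\pi/2$, it preserved the shape of the phantom better than total variation (TV) regularization or an $L^2$ prior. Variants appear in [12, 25]. For nonconvex methods that deform a template directly, existence, stability and convergence are proved in [8, 18]. To our knowledge, no error rate is known for any of these methods, and it has not been asked which deformations (1.1) recovers.

We answer this question uniformly over all images. Our main result, Theorem 3.6, gives nearly matching upper and lower bounds for any configuration of angles. As an example, suppose that the potential of the deformation can be approximated by polynomials of degree $n$ with error $O(\rho^{-n})$. Up to logarithmic factors, the optimal error from $L$ exact views is then $\rho^{-L}$. From sufficiently many views in an aperture $\alpha<\pi$, with noise level $\kappa$, it is

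$$
\kappa^\nu,\qquad \nu=\min\Big\{\frac12,\ \frac{\log\rho}{\log\rho+\log\cot(\alpha/4)}\Big\}. \tag{1.2}
$$

The convex problem (1.1) attains both rates without knowing $\rho$. Hölder estimates are familiar when the unknown image is analytic. Here the image may have any number of invisible edges.

Section 2 collects background material, and Section 3 contains the error bounds. In Section 4 we apply them to limited-angle tomography, compare with standard priors, and treat deformations that are not gradients. Section 5 discusses further directions. The longer proofs are in four appendices.

### 1.1. Notation

Let $X\subset\mathbb R^2=\mathbb C$ be the closed unit disc, $\mathcal P$ the set of probability measures on $X$, and $\lambda\in\mathcal P$ the uniform measure. We identify a measure with its Lebesgue density when it has one, and $\mathrm{TV}$ is the total variation of that density extended by zero. The Wasserstein distances are $W_1\le W_2$, and $\Psi_\#\mu$ is the image of $\mu$ under $\Psi$. Let $\Pi_n$ be the polynomials of degree at most $n$ in two variables and $\|\cdot\|_\infty$ the maximum norm on $X$. Finally, $e_\theta=(\cos\theta,\sin\theta)$, and $\partial,\bar\partial$ are the Wirtinger derivatives. The positive constants $c,C$ may change between lines.

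## 2. Background

### 2.1. The reconstruction problem

The projection $P_\theta\mu$ is the image of $\mu$ under $x\mapsto x\cdot e_\theta$. Given angles $\theta_1,\dots,\theta_L$, distinct modulo $\pi$, put

$$
A\mu=(P_{\theta_\ell}\mu)_{\ell=1}^L,\qquad \|b\|^2=\frac1L\sum_{\ell=1}^L\|b_\ell\|_{L^2(-1,1)}^2 .
$$

The $b_\ell$ may be signed measures, and the norm is infinite unless they have square integrable densities. The transport cost is

$$
T_\epsilon(\mu_0,\mu)=\min_M\int|u-y|^2\,dM(u,y)+\epsilon\,\mathrm{KL}(M\,|\,\mu_0\otimes\lambda),
$$

where $M$ ranges over the transference plans from $\mu_0$ to $\mu$. Thus $T_0=W_2^2$. See [23] for the standard facts on transport that we use.

We minimize (1.1) over $\mu\in\mathcal P$ and always assume $\|A\mu_{\rm true}-b\|\le\kappa$. A minimizer $\mu_{\rm est}$ exists by weak compactness and lower semicontinuity.

### 2.2. Projections and Zernike polynomials

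Let $U_n$ be the Chebyshev polynomial of the second kind. The Zernike polynomials $Z_{pq}$, $p,q\ge0$, are determined by

$$
U_n(x\cdot e_\theta)=\sum_{p+q=n}Z_{pq}(x)\,e^{-i(p-q)\theta}. \tag{2.1}
$$

The following facts are classical [9, 14, 19]. The $Z_{pq}$ with $p+q\le n$ form an orthogonal basis of $\Pi_n$ in $L^2(\lambda)$, and $\int|Z_{pq}|^2d\lambda=1/(p+q+1)$. Moreover $\|Z_{pq}\|_\infty=1$, $\overline{Z_{pq}}=Z_{qp}$, $Z_{p0}=z^p$ and $Z_{pq}(e^{i\theta})=e^{i(p-q)\theta}$. With $n=p+q$,

$$
P_\theta(Z_{pq}\lambda)(s)=\frac{2}{\pi(n+1)}\sqrt{1-s^2}\,U_n(s)\,e^{i(p-q)\theta}. \tag{2.2}
$$

We use two further results. A product of two Zernike polynomials is a convex combination of Zernike polynomials [17]. Every real $Q\in\Pi_n$ satisfies Kellogg's inequality [16],

$$
\|\nabla Q\|_\infty\le n^2\|Q\|_\infty. \tag{2.3}
$$

## 3. Error bounds for the optimal mass transport prior

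### 3.1. Gradient deformations

We assume that $\mu_0=\Psi_\#\mu_{\rm true}$ for an unknown map $\Psi$. Nothing is assumed about $\mu_{\rm true}\in\mathcal P$.

*Assumption* 3.1. Fix $0<a<1$, $B>0$ and weights $1=w_0<w_1<\cdots$ such that $w_{n+m}\le w_nw_m$ and $\sum_{k\ge n}k^2/w_k\le Cn^3/w_n$ for $n\ge1$. The deformation belongs to the class $\mathcal D$ of maps $\Psi=\mathrm{id}-\frac12\nabla\varphi$, $\varphi\in C^2(X)$, for which

$$
D\Psi\succeq aI\ \text{ on }X,\qquad \min_{Q\in\Pi_n}\|\varphi-Q\|_\infty\le B/w_n\quad(n\ge0).
$$

*Example* 3.2. The weights $w_n=\rho^n$, $\rho>1$, describe analytic deformations. Indeed, a function is analytic near $X$ exactly when it can be approximated by polynomials at a geometric rate [22]. The weights $\exp(n^s)$, $0<s<1$, also admit deformations that move only part of the image. The weights $(1+n)^r$, $r>3$, describe finite smoothness.

For a plan $M$ from $\mu_0$ to $\mu\in\mathcal P$, define the registration error by

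$$
\mathrm{err}(M)^2=\int|y-\Psi^{-1}(u)|^2\,dM(u,y).
$$

It measures whether each part of the prior is sent to the right place, and $W_2(\mu,\mu_{\rm true})\le\mathrm{err}(M)$. Since $D^2\varphi\preceq2(1-a)I$, for $u=\Psi(x)$ and $y\in X$ we have

$$
|u-y|^2-|u-x|^2=|y-x|^2+\nabla\varphi(x)\cdot(y-x)\ \ge\ \varphi(y)-\varphi(x)+a|y-x|^2. \tag{3.1}
$$

With $c_\Psi=\int|\Psi(x)-x|^2d\mu_{\rm true}$, integration gives

$$
\int|u-y|^2dM\ \ge\ c_\Psi+\int\varphi\,d(\mu-\mu_{\rm true})+a\,\mathrm{err}(M)^2. \tag{3.2}
$$

This is a known stability inequality (cf. [20, Section 3.1]). It shows that the data only need to control the integral of the single smooth function $\varphi$.

### 3.2. The moments that the data determine

Let $\mathcal T_n$ be the span of the functions $e^{i(p-q)\theta}$ with $p+q=n$. The angles enter our bounds only through the extrapolation constants

$$
\Lambda_n=\sup\Big\{\max_\theta|t(\theta)|\ :\ t\in\mathcal T_n,\ \frac1L\sum_\ell|t(\theta_\ell)|^2\le1\Big\}.
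$$

These are nondecreasing, since $e^{i\theta}\mathcal T_n\subset\mathcal T_{n+1}$, and $\Lambda_0=1$. They are finite exactly when $n<L$, since $e^{in\theta}\mathcal T_n$ consists of the polynomials of degree at most $n$ in $e^{2i\theta}$.

**Lemma 3.3.** *If $n<L$, $Q\in\Pi_n$ and $\xi$ is a signed measure on $X$, then*

$$
\Big|\int Q\,d\xi\Big|\le2(n+1)^{3/2}\Lambda_n\|Q\|_\infty\|A\xi\|.
$$

**Proof:** For $j\le n$, the function $t_j(\theta)=\int U_j\,dP_\theta\xi$ lies in $\mathcal T_j$ by (2.1). Since $\|U_j\|^2_{L^2(-1,1)}\le\pi(j+1)$, Parseval's identity gives

$$
\sum_{p+q=j}\Big|\int Z_{pq}\,d\xi\Big|^2\le\max_\theta|t_j(\theta)|^2\le\pi(j+1)\Lambda_n^2\|A\xi\|^2 .
$$

The Zernike coefficients of $Q$ satisfy $\sum|Q_{pq}|^2/(p+q+1)\le\|Q\|_\infty^2$. The claim follows from the Cauchy–Schwarz inequality. $\square$

*Example* 3.4. Let $\epsilon=\beta=0$ and $\varphi\in\Pi_{L-1}$. The optimal value of (1.1) is at most $c_\Psi$, so (3.2) and Lemma 3.3 give $W_2(\mu_{\rm est},\mu_{\rm true})=O(\sqrt\kappa)$. In particular, any two exact views recover every translate of every prior.

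### 3.3. The optimal error

A *method* is any map $R:(\mu_0,b)\mapsto R(\mu_0,b)\in\mathcal P$. Its worst-case error on a set $\mathcal F$ of deformations is

$$
\mathcal E(R,\mathcal F)=\sup\big\{W_2\big(R(\Psi_\#\mu,b),\mu\big):\ \Psi\in\mathcal F,\ \mu\in\mathcal P,\ \|A\mu-b\|\le\kappa\big\}.
$$

Let $R_{\rm OT}$ select any minimizer of (1.1) with $\epsilon=\beta=0$.

A lower bound on $\mathcal E$ requires two deformations of one prior with almost the same data. A linearized construction is insufficient, because its quadratic remainder can be far larger than the noise. We therefore solve the Monge–Ampère equation exactly.

Let $\mathcal A$ be the space of series $f=\sum f_{pq}Z_{pq}$ with $\|f\|_{\mathcal A}=\sum|f_{pq}|w_{p+q}<\infty$. By the product property in Section 2.2, it is a Banach algebra (cf. [14], and [2] for its use in semilinear equations). Let $\mathcal A^1$ be the Banach space of $f\in C^1(X)$ with finite norm $\|f\|_{\mathcal A}+\|\partial f\|_{\mathcal A}+\|\bar\partial f\|_{\mathcal A}$.

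**Proposition 3.5.** *There is $\eta\in(0,\frac12]$, depending only on $a,B,w$, with the following property. For every real $g$ with $\|g\|_{\mathcal A}\le\eta$ and $\int g\,d\lambda=0$, there is a diffeomorphism $\Psi_g\in\mathcal D$ of $X$ onto itself such that*

$$
\det D\Psi_g=1+g,\qquad \|\Psi_g-\mathrm{id}\|_{\mathcal A^1}\le C\|g\|_{\mathcal A}.
$$

**Proof:** See Appendix A. $\square$

Smooth solvability of this boundary value problem is classical [11]. What we need is that the solution keeps exactly the weights of $g$.

Now put $m_n=\min\{1,\kappa w_n\Lambda_n\}$ for $n<L$ and $m_L=1$, and define

$$
\Delta=\max_{1\le n\le L}\frac{\sqrt{m_n}}{w_n},\qquad N=\min\{n\ge1:\ 1/w_n\le\Delta\}. \tag{3.3}
$$

**Theorem 3.6.** *There are constants $c,C>0$, depending only on $a,B,w$, such that for every finite set of angles and every $\kappa\ge0$,*

$$
c\,N^{-5}\Delta\ \le\ \inf_R\mathcal E(R,\mathcal D)\ \le\ \mathcal E(R_{\rm OT},\mathcal D)\ \le\ C\,N^3\Delta .
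$$

*The upper bound also holds for the registration error of every optimal plan.*

**Proof:** See Appendix B. $\square$

For the first two families in Example 3.2, $N$ is bounded by a constant times a power of $\log(1/\Delta)$. The method $R_{\rm OT}$ does not use $a$, $B$ or $w$. It is therefore optimal up to logarithms for all these classes at once.

### 3.4. Entropy and total variation

The next result covers the full functional in (1.1). The TV term also turns the Wasserstein estimate into an $L^1$ estimate.

**Corollary 3.7.** *Let $\Psi\in\mathcal D$, $\mathrm{TV}(\mu_{\rm true})<\infty$ and $\epsilon,\beta\in[0,1]$. Every minimizer of (1.1) satisfies*

$$
W_2(\mu_{\rm est},\mu_{\rm true})\le C'\big(N^3\Delta+\sqrt\epsilon+\sqrt\beta\big).
$$

*If $\beta\ge N^6\Delta^2+\epsilon$, then also $\|\mu_{\rm est}-\mu_{\rm true}\|_{L^1}\le C'\beta^{1/4}$. Here $C'$ depends only on $a$, $B$, $w$, $\|D\Psi\|_\infty$ and $\mathrm{TV}(\mu_{\rm true})$.*

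**Proof:** See Appendix C. $\square$

*Remark* 3.8. The computations in [15] use a truncated cost $\min(|u-y|,r)^2$. Suppose that $r^2\ge\|\Psi-\mathrm{id}\|_\infty^2+\max\varphi-\min\varphi+4a$. Then the inequality between the two ends of (3.1) holds for the truncated cost, and the upper bounds remain valid for this $\Psi$.

## 4. Application in limited-angle tomography

### 4.1. Exponential and Hölder rates

For exact data, (3.3) gives $\Delta=1/w_L$ and $N=L$, however the angles are placed. For noisy data the placement matters. In this section all angles lie in $[-\alpha/2,\alpha/2]$, where $0<\alpha<\pi$, and $w_n=\rho^n$.

**Corollary 4.1.** *Let the angles be equidistant over the interval, let $\kappa>0$ be small, and let $L\ge C\log^2(1/\kappa)$. With $\nu$ as in (1.2),*

$$
c\,\kappa^\nu\log^{-5}(1/\kappa)\le\inf_R\mathcal E(R,\mathcal D)\le\mathcal E(R_{\rm OT},\mathcal D)\le C\kappa^\nu\log^{4}(1/\kappa).
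$$

*The constants depend only on $a,B,\rho,\alpha$.*

**Proof:** See Appendix C. $\square$

For the aperture $\pi/2$ used in [15], we have $\cot(\alpha/4)=1+\sqrt2$.

*Remark* 4.2. In general, our lower bound uses a prior that contains a point mass. The point mass is absent when the construction is applied at an index with $m_n=1$. Hence the rate $\rho^{-L}$, and every exponent $\nu<\frac12$ in (1.2), is already optimal when the prior is the uniform disc.

### 4.2. Comparison with standard priors

The two variational alternatives tested in [15] are of the form

$$
\min_{\mu\in\mathcal P}\ \gamma\|\mu-\mu_0\|_{L^2}^2+\beta\,\mathrm{TV}(\mu)\qquad\text{subject to}\quad\|A\mu-b\|\le\kappa, \tag{4.1}
$$

where we have also supplied the total mass. For a translation, the transport prior has error $O(\sqrt\kappa)$ from two fixed views. No choice of parameters and no number of views gives (4.1) a comparable rate.

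**Theorem 4.3.** *Fix a translation $\Psi(x)=x+v$ with $0<|v|\le\frac18$. For every small $\kappa>0$ there are a smooth image $\mu_{\rm true}$, with Lipschitz constant bounded independently of $\kappa$, and admissible data $b$ with the following property. For all $\gamma,\beta\ge0$, not both zero, every minimizer of (4.1) satisfies*

$$
W_1(\mu_{\rm est},\mu_{\rm true})\ge c\log^{-5}(1/\kappa).
$$

**Proof:** See Appendix D. $\square$

### 4.3. Deformations that are not gradients

The first part of the next theorem shows that the transport prior needs the gradient condition. The second part shows that, near the identity, no method can enlarge $\mathcal D$ by a nongradient diffeomorphism of the disc.

**Theorem 4.4.** *The following hold for small $\kappa>0$, with $c$ depending on $\Psi$ but not on $\kappa$ or on the angles within the interval.*

1. *Let $\Psi$ be a smooth diffeomorphism of $X$ onto a subset of the plane that is not the gradient of a convex function. Then $\mathcal E(R_{\rm OT},\{\Psi\})\ge c\log^{-6}(1/\kappa)$.*
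2. *There is $\eta'=\eta'(a,B,\rho,\alpha)>0$ with the following property. Let $\Psi$ be a diffeomorphism of $X$ onto itself that is not a gradient and satisfies $\|\Psi-\mathrm{id}\|_{\mathcal A^1}\le\eta'$. Then every method $R$ has $\mathcal E(R,\mathcal D\cup\{\Psi\})\ge c\log^{-3}(1/\kappa)$.*

**Proof:** See Appendix D. $\square$

Part 2 applies to every sufficiently small nonzero rotation. Part 1 completes the answer to our question. An analytic diffeomorphism that is the gradient of a convex function has a positive definite Jacobian, so it belongs to $\mathcal D$ for some $a,B,\rho$. Together with Corollary 4.1 this gives the following.

**Corollary 4.5.** *Let $\Psi$ be an analytic diffeomorphism defined near $X$. Let the angles be equidistant, with $L/\log^2(1/\kappa)\to\infty$ as $\kappa\to0$. Then $\mathcal E(R_{\rm OT},\{\Psi\})=O(\kappa^s)$ for some $s>0$ if and only if $\Psi$ is the gradient of a convex function on $X$.*

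## 5. Concluding remarks and further directions

With an optimal mass transport prior, the accuracy of a reconstruction is governed by the smoothness of the deformation, however rough the image is. For gradient deformations in the analytic classes, the prior uses the data optimally up to logarithms.

Several questions remain. The powers of $N$ in Theorem 3.6 have not been optimized, and for finitely smooth deformations they leave a polynomial gap. We have not treated the discretization into pixels and detector cells, or three-dimensional data. Finally, Theorem 4.4 concerns the worst image, and it does not exclude that rotations of a particular prior can be recovered stably.

## Appendix A. Proof of Proposition 3.5

We identify vector fields with complex functions. A field $f$ is a gradient exactly when $\partial f$ is real. Let $\mathcal V\subset\mathcal A^1$ be the closed real subspace of such fields. For $f\in\mathcal V$ and $\Psi=z+f$,

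$$
\det D\Psi=1+2\partial f+(\partial f)^2-|\bar\partial f|^2,\qquad |\Psi|^2=1+2\operatorname{Re}(\bar zf)+|f|^2\ \text{ on }\partial X. \tag{A.1}
$$

Let $\mathcal B$ be the Banach algebra of series $k=\sum k_je^{ij\theta}$ with norm $\sum|k_j|(1+|j|)w_{|j|}$. Restriction to the circle is bounded from $\mathcal A^1$ to $\mathcal B$. This follows from $Z_{pq}(e^{i\theta})=e^{i(p-q)\theta}$ and $\partial_\theta f=i(z\partial f-\bar z\bar\partial f)$.

*The linear problem.* For real $h\in\mathcal A$ and real $k\in\mathcal B$ we construct $f=\mathcal S(h,k)\in\mathcal V$, with $\mathcal S$ linear and bounded, such that

$$
2\partial f=h+\text{const}\ \text{ on }X,\qquad 2\operatorname{Re}(\bar zf)=k\ \text{ on }\partial X. \tag{A.2}
$$

Set $Z_{p,-1}=0$ and $Y_{pq}=(Z_{p+1,q}-Z_{p,q-1})/(p+q+1)$. Differentiating (2.1) and using $U_{n+1}'-U_{n-1}'=2(n+1)U_n$ gives

$$
\partial Y_{pq}=Z_{pq},\qquad\bar\partial Y_{pq}=Z_{p+1,q-1}.
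$$

Both derivatives have degree at most $p+q$, and $w_{n+1}\le w_1w_n$. Hence $f_1=\frac12\sum h_{pq}Y_{pq}$ satisfies $2\partial f_1=h$ and $\|f_1\|_{\mathcal A^1}\le C\|h\|_{\mathcal A}$.

Put $k'=k-2\operatorname{Re}(\bar zf_1)\in\mathcal B$ and

$$
f_2=\tfrac12k_0'z+\sum_{j\ge1}k'_{-j}\,\bar z^{\,j-1}.
$$

Then $2\partial f_2=k_0'$ is a real constant, $2\operatorname{Re}(\bar zf_2)=k'$ on the circle, and $\|f_2\|_{\mathcal A^1}\le C\|k'\|_{\mathcal B}$. Thus $\mathcal S(h,k)=f_1+f_2$ solves (A.2).

*The nonlinear problem.* Consider the map

$$
f\mapsto\mathcal S\big(g-(\partial f)^2+|\bar\partial f|^2,\ -|f|^2\big)
$$

on $\mathcal V$. Since $\mathcal A$ and $\mathcal B$ are Banach algebras closed under conjugation, it is the sum of $\mathcal S(g,0)$ and a bounded quadratic map. For small $\eta$ it is therefore a contraction of the ball of radius $2\|\mathcal S\|\|g\|_{\mathcal A}$. Let $f$ be the fixed point and $\Psi_g=z+f$. By (A.1) and (A.2), $\det D\Psi_g=1+g+\text{const}$, and $|\Psi_g|=1$ on the circle.

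Decrease $\eta$ so that $\|f\|_{\mathcal A^1}\le\min\{1-a,B/2\}$. Then $D\Psi_g\succeq aI$, so $\Psi_g$ is injective. It maps the circle injectively into itself, hence onto itself. By the Jordan curve theorem and invariance of domain, it maps $X$ onto $X$. Integrating the determinant now shows that the constant is zero.

The potential of $\Psi_g$ is $\varphi(x)=-2\int_0^1f(sx)\cdot x\,ds$. Replacing $f$ by its terms of degree less than $n$ gives a polynomial in $\Pi_n$ within $2\|f\|_{\mathcal A}/w_n\le B/w_n$ of $\varphi$. Hence $\Psi_g\in\mathcal D$. $\square$

## Appendix B. Proof of Theorem 3.6

*Upper bound.* We split $\varphi$ into low and high degrees, as is common when verifying variational source conditions [13]. Since $\Delta\ge1/w_L$, we have $N\le L$. For $1\le k<N$ we have $\sqrt{m_k}/w_k\le\Delta<1/w_k$. Thus $m_k<1$, and

$$
\kappa\Lambda_k/w_k=m_k/w_k^2\le\Delta^2. \tag{B.1}
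$$

Taking differences of successive best approximations, write $\varphi=\text{const}+\sum_{k\ge1}Q_k$ with $Q_k\in\Pi_k$ and $\|Q_k\|_\infty\le B(1+w_1)/w_k$.

Let $\mu$ be feasible in (1.1), let $M$ be any plan from $\mu_0$ to $\mu$, and put $\xi=\mu-\mu_{\rm true}$. Then $\xi$ has mass zero and $\|A\xi\|\le2\kappa$. For $k<N$, Lemma 3.3 and (B.1) give $|\int Q_k\,d\xi|\le Ck^{3/2}\Delta^2$. For $k\ge N$, (2.3) gives $|\int Q_k\,d\xi|\le Ck^2w_k^{-1}\mathrm{err}(M)$. Summing with Assumption 3.1,

$$
\Big|\int\varphi\,d\xi\Big|\le CN^{5/2}\Delta^2+CN^3\Delta\,\mathrm{err}(M)\le CN^6\Delta^2+\frac a2\,\mathrm{err}(M)^2 .
$$

By (3.2),

$$
\int|u-y|^2dM\ge c_\Psi+\frac a2\,\mathrm{err}(M)^2-CN^6\Delta^2. \tag{B.2}
$$

For an optimal plan to a minimizer, the left side is at most $c_\Psi$, because $\mu_{\rm true}$ is feasible. Hence $\mathrm{err}(M)\le CN^3\Delta$.

*Lower bound.* Let $n$ attain the maximum in (3.3), and write $m=m_n>0$. Since $1/w_N\le\Delta\le1/w_n$, we have $n\le N$.

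There is a real $t=\sum_{p+q=n}t_{pq}e^{i(p-q)\theta}$ with $\max|t|=1$ whose root mean square over the measured angles is at most $1/\Lambda_n$. For $n<L$, scale an extremal function so that it equals $1$ where its modulus is largest, and take the real part. For $n=L$, where $1/\Lambda_n=0$, normalize $\prod_\ell\sin(\theta-\theta_\ell)$. Set

$$
g=\frac{\eta}{(n+1)w_n}\sum_{p+q=n}t_{pq}Z_{pq}.
$$

This function is real and has mean zero, and $\|g\|_{\mathcal A}\le\eta$ because $|t_{pq}|\le1$. By (2.2) and (2.1),

$$
\|A(g\lambda)\|\le\frac1{w_n\Lambda_n},\qquad\int U_n(x\cdot e_\theta)\,g\,d\lambda=\frac{\eta\,t(\theta)}{(n+1)^2w_n}. \tag{B.3}
$$

The map $\Psi_g$ of Proposition 3.5 carries $(1+g)\lambda$ to $\lambda$. By Brouwer's theorem it has a fixed point $x_0$. Define

$$
\mu=(1-m)\delta_{x_0}+m\lambda,\qquad\mu'=(1-m)\delta_{x_0}+m(1+g)\lambda .
$$

Then $\mathrm{id}_\#\mu=(\Psi_g)_\#\mu'$, and $\|A\mu'-A\mu\|\le\kappa$ by (B.3). Both images are therefore admissible for the input $(\mu,A\mu)$, and every method has error at least $\frac12W_2(\mu,\mu')$.

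By (2.3), $U_n(x\cdot e_\theta)$ has Lipschitz constant at most $(n+1)^3$. Choosing $\theta$ with $|t(\theta)|=1$ in (B.3) gives $W_1(\mu,\mu')\ge m\eta(n+1)^{-5}/w_n$. Every plan between $\mu$ and $\mu'$ has mass at most $2m$ outside $(x_0,x_0)$, so $W_1\le\sqrt{2m}\,W_2$ by the Cauchy–Schwarz inequality. Thus

$$
W_2(\mu,\mu')\ge\frac{\eta\sqrt m}{\sqrt2\,(n+1)^5w_n}\ge cN^{-5}\Delta.\qquad\square
$$

## Appendix C. Proofs of Corollaries 3.7 and 4.1

**Proof of Corollary 3.7.** Let $M$ be an optimal plan for $T_\epsilon(\mu_0,\mu_{\rm est})$. We first show that

$$
\frac a4\,\mathrm{err}(M)^2+\beta\,\mathrm{TV}(\mu_{\rm est})\le CN^6\Delta^2+\beta\,\mathrm{TV}(\mu_{\rm true})+C'\epsilon. \tag{C.1}
$$

For $\epsilon=0$ this follows from (B.2) and minimality. For $\epsilon>0$ we use a block approximation, as in [6]. The entropy $H=\mathrm{KL}(\mu_{\rm true}|\lambda)$ is bounded in terms of $\mathrm{TV}(\mu_{\rm true})$, since $BV\subset L^2$ in the plane.

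Partition $X$ by at most $16/\epsilon$ squares of side $\sqrt\epsilon$. Draw a square according to $\mu_{\rm true}$, and then draw $x,y$ independently from $\mu_{\rm true}$ conditioned on that square. The law of $(\Psi(x),y)$ is a plan from $\mu_0$ to $\mu_{\rm true}$ with relative entropy at most $H+\log(16/\epsilon)$. By the equality in (3.1) and symmetry, its transport cost is $c_\Psi+\mathbb E[(\Psi(y)-\Psi(x))\cdot(y-x)]$. Hence

$$
T_\epsilon(\mu_0,\mu_{\rm true})\le c_\Psi+\epsilon\big(2\|D\Psi\|_\infty+H+\log(16/\epsilon)\big).
$$

On the other hand, the Gibbs variational principle gives

$$
\frac a4\,\mathrm{err}(M)^2+\epsilon\,\mathrm{KL}(M|\mu_0\otimes\lambda)\ge-\epsilon\log\int e^{-a|y-\Psi^{-1}(u)|^2/(4\epsilon)}\,d(\mu_0\otimes\lambda)\ge\epsilon\log\frac a{4\epsilon}.
$$

Combine these two bounds with (B.2) and minimality. The terms $\epsilon\log\epsilon$ cancel, and (C.1) follows. This proves the first claim.

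If $\beta\ge N^6\Delta^2+\epsilon$, then (C.1) gives $\mathrm{TV}(\mu_{\rm est})\le C'$ and $W_1(\mu_{\rm est},\mu_{\rm true})\le C'\sqrt\beta$. Mollifying $\xi=\mu_{\rm est}-\mu_{\rm true}$ at scale $h$ shows that

$$
\|\xi\|_{L^1}\le h\,\mathrm{TV}(\xi)+Ch^{-1}W_1(\mu_{\rm est},\mu_{\rm true}).
$$

Take $h=\beta^{1/4}$. $\square$

**Proof of Corollary 4.1.** Put $s=\sin(\alpha/2)$ and $\sigma=\cot(\alpha/4)=s^{-1}+\sqrt{s^{-2}-1}$. We claim that

$$
\tfrac12\sigma^n\le\Lambda_n\le Cn\sigma^n\qquad\text{if }n\ge1\text{ and }L\ge Cn^2. \tag{C.2}
$$

For the lower bound, evaluate the Chebyshev polynomial of the first kind of degree $n$ at $\sin\theta/s$. The resulting function lies in $\mathcal T_n$, is bounded by $1$ on the interval, and is at least $\sigma^n/2$ at $\theta=\pi/2$.

For the upper bound it suffices, as in Appendix B, to consider real $t\in\mathcal T_n$. Normalize $t$ to have maximum modulus $1$ on the interval. The function $t(\theta)^2+t(-\theta)^2$ is a polynomial of degree at most $2n$ in $\sin\theta$, bounded by $2$ where $|\sin\theta|\le s$. By Chebyshev's growth inequality it is at most $2\sigma^{2n}$ everywhere. Videnskii's inequality [4, Section 5.1] gives $|t'|\le C_\alpha n^2$ on the interval. Hence $|t|\ge\frac12$ on a subinterval of length $c/n^2$, which contains at least $c'L/n^2$ of the angles. The root mean square of $t$ is thus at least $c/n$, and (C.2) follows.

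Let $n_*=\lceil\log(1/\kappa)/\log(\rho\sigma)\rceil$, so that (C.2) applies for $n\le n_*$. Then $m_{n_*}\ge\frac12$ and $m_1\ge\kappa$, which gives $\Delta\ge c\kappa^\nu$.

For $n\ge n_*$, the terms in (3.3) are at most $\rho^{-n_*}\le\kappa^\nu$. For $n<n_*$, their squares are at most $Cn_*\kappa(\sigma/\rho)^n\le Cn_*\kappa^{2\nu}$. Thus $\Delta\le C\kappa^\nu\log^{1/2}(1/\kappa)$. The lower bound on $\Delta$ gives $N\le C\log(1/\kappa)$, and Theorem 3.6 completes the proof. $\square$

## Appendix D. Proofs of Theorems 4.3 and 4.4

All three bounds use a wave packet that the measured rays barely see. Let $u_0$ be an interior point of $X$. Let $0\le\chi\le1$ be a smooth cutoff with small support that is radial about $u_0$ and equal to $1$ near $u_0$. For large $\tau$ put

$$
G_\tau(u)=\tau^{-1}\chi(u)\,e^{-\tau|u-u_0|^2}\sin\big(\tau(u-u_0)_2\big).
$$

This function is odd about $u_0$, so it has mean zero. Direct computation gives

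$$
\|D^jG_\tau\|_\infty\le C\tau^{j-1}\quad(0\le j\le3),\qquad\|G_\tau\|_{L^2}^2\ge c\tau^{-3},\qquad\mathrm{TV}(G_\tau)\ge c\tau^{-1}. \tag{D.1}
$$

**Lemma D.1.** *Let $\Phi$ be an analytic diffeomorphism of $X$ onto itself with $\|D\Phi-I\|_\infty\le\frac12\cos(\alpha/2)$. Then $\|A((G_\tau\circ\Phi)\det D\Phi)\|\le Ce^{-c\tau}$, uniformly over all sets of angles in $[-\alpha/2,\alpha/2]$.*

**Proof:** Take a small closed disc $V$ centered at $\Phi^{-1}(u_0)$ on which $\chi\circ\Phi=1$. Outside $V$ the function is exponentially small, so it suffices to bound its integrals over chords of $V$.

Parametrize a chord by arc length $s$ in the direction $(-\sin\theta,\cos\theta)$, and let $(v_1(s),v_2(s))$ be the value of $\Phi-u_0$ along it. Then $v_2'\ge\frac12\cos(\alpha/2)$. The integral is

$$
\tau^{-1}\operatorname{Im}\int e^{\tau F(s)}\det D\Phi\,ds,\qquad F=iv_2-v_1^2-v_2^2.
$$

Both $F$ and $\det D\Phi$ extend holomorphically to a complex neighborhood of the chord, with size and bounds independent of the chord. For a fixed small $h_0$ and $0\le h\le h_0$,

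$$
\operatorname{Re}F(s+ih)=-|v(s)|^2-hv_2'(s)+O(h^2)\le-|v(s)|^2-ch .
$$

Move the contour to the other three sides of the rectangle of height $h_0$. There $\operatorname{Re}F\le-c$, because $|v|$ is bounded below at the endpoints, which lie on $\partial V$. $\square$

From now on $\tau=C\log(1/\kappa)$, with $C$ so large that the norms in Lemma D.1 are at most $\kappa/2$.

**Proof of Theorem 4.3.** Let $f$ be a smooth probability density, supported in the interior of $X$, that is constant and positive on $|x|\le\frac12$. Take $u_0=0$ and $\chi$ supported in $|x|<|v|/2$. Let $\mu_{\rm true}=\mu=f+G_\tau$ and $b=Af$. These data are admissible by Lemma D.1.

On the support of $G_\tau$, both $f$ and $\mu_0$ equal the same constant. Since $f$ is feasible, the objective $J$ of (4.1) satisfies

$$
J(\mu_{\rm est})\le J(f)=J(\mu)-\gamma\|G_\tau\|_{L^2}^2-\beta\,\mathrm{TV}(G_\tau).
$$

Put $h=\mathrm{TV}(G_\tau)/(2\pi)$ and $\zeta=\nabla\mu/\sqrt{|\nabla\mu|^2+h^2}$. Then $|\zeta|\le1$ and $\int\zeta\cdot\nabla\mu\ge\mathrm{TV}(\mu)-\pi h$. Convexity of the square and the dual definition of TV give

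$$
J(\mu_{\rm est})\ge J(\mu)-\tfrac12\beta\,\mathrm{TV}(G_\tau)+\int\psi\,d(\mu_{\rm est}-\mu),\qquad\psi=2\gamma(\mu-\mu_0)-\beta\operatorname{div}\zeta .
$$

By (D.1), the Lipschitz constant of $\psi$ is at most $C\gamma+C\beta(\tau^2/h+\tau^2/h^2)\le C(\gamma+\beta\tau^4)$. Comparing the two displays,

$$
W_1(\mu_{\rm est},\mu)\ge c\,\frac{\gamma\tau^{-3}+\beta\tau^{-1}}{\gamma+\beta\tau^4}\ge c\tau^{-5}.\qquad\square
$$

**Proof of Theorem 4.4, part 1.** We first find points that optimal transport matches in a unique and incorrect way. For a permutation $\omega$ of $\{1,\dots,k\}$ put

$$
F_\omega(x_1,\dots,x_k)=\sum_ix_i\cdot\Psi(x_{\omega(i)}).
$$

By Rockafellar's theorem [23], a continuous cyclically monotone map on the open disc is the gradient of a convex function. Hence, for some $k$, there are interior points with $\max_\omega F_\omega>F_{\rm id}$. Take $k$ minimal. Then every maximizing permutation is a $k$-cycle.

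Among such tuples with distinct entries, choose one with the fewest maximizers. The set of maximizers is then constant nearby. We claim that it has one element. This is clear for $k=2$.

For $k\ge3$, two maximizers $\omega,\omega'$ satisfy $F_\omega=F_{\omega'}$ on an open set. For $i\ne j$, the mixed derivative of $F_\omega$ in $x_i$ and $x_j$ is nonzero exactly when $i$ and $j$ are neighbors in the cycle. Thus $\omega'=\omega^{\pm1}$. By minimality of $k$, the map $\Psi$ is monotone, so

$$
F_\omega+F_{\omega^{-1}}-2F_{\rm id}=-\sum_i(x_{\omega(i)}-x_i)\cdot\big(\Psi(x_{\omega(i)})-\Psi(x_i)\big)\le0 .
$$

Hence $\omega^{-1}$ is not a maximizer, which proves the claim.

Let $j=\omega(1)\ne1$ and $v=\Psi(x_j)-x_1$. Let $f$ be the uniform probability density on a small disc about $x_1$, and let $f_v$ be its translate by $v$. Let $G=\pm G_\tau$ be centered at $x_1$ and supported in that disc, with the sign chosen so that $v\cdot\int xG\,dx\le0$. Put

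$$
\mu'=\frac1k\Big(f+\Psi^{-1}_\#f_v+\sum_{i\ne1,j}\delta_{x_i}\Big),\qquad\mu_{\rm true}=\mu'+\frac Gk,\qquad b=A\mu'.
$$

These data are admissible by Lemma D.1. The measures $\mu_{\rm true}$ and $\mu_0=\Psi_\#\mu_{\rm true}$ each have $k$ components of mass $1/k$.

If the disc is small enough, independently of $\tau$, every optimal plan sends the component near $\Psi(x_{\omega(i)})$ to the component near $x_i$. Otherwise, by Birkhoff's theorem, the matrix of masses exchanged between components would contain another permutation in its support. Choosing one point of the support of the plan for each entry of that permutation would contradict cyclical monotonicity, since $\omega$ is the strict maximizer.

Use the same matching of components as a competitor for $\mu'$. Only the term for $x_1$ changes, so

$$
k\big(T_0(\mu_0,\mu_{\rm true})-T_0(\mu_0,\mu')\big)\ge W_2^2(f_v,f+G)-|v|^2=W_2^2(f,f+G)-2v\cdot\!\int xG\,dx .
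$$

Testing against $G$ and using (D.1) gives $W_2(f,f+G)\ge c\tau^{-3}$. Since $\mu'$ is feasible, it follows that $T_0(\mu_0,\mu_{\rm est})\le T_0(\mu_0,\mu_{\rm true})-c\tau^{-6}$. The function $T_0(\mu_0,\cdot)$ is Lipschitz on $(\mathcal P,W_2)$, with a constant depending only on $\|\Psi\|_\infty$. Hence $W_2(\mu_{\rm est},\mu_{\rm true})\ge c\tau^{-6}$.

**Proof of Theorem 4.4, part 2.** We compare $\Psi$ with a gradient map that has the same Jacobian determinant, as in Brenier's polar factorization [5]. The function

$$
g=\det D\Psi-1=|\partial\Psi|^2-|\bar\partial\Psi|^2-1
$$

has mean zero and satisfies $\|g\|_{\mathcal A}\le C\eta'$. For small $\eta'$, Proposition 3.5 provides $\Psi_g\in\mathcal D$. Both $\Psi$ and $\Psi_g$ are analytic by Example 3.2, and both satisfy the hypothesis of Lemma D.1.

Since $\Psi$ is not a gradient, $\Psi\ne\Psi_g$. Choose $u_0$ and $\chi$ so that the preimages of $\operatorname{supp}\chi$ under the two maps are disjoint, and put

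$$
\mu=(1+g)\big(\pi^{-1}+G_\tau\circ\Psi\big),\qquad\mu'=(1+g)\big(\pi^{-1}+G_\tau\circ\Psi_g\big).
$$

For large $\tau$ these are probability densities, and $\Psi_\#\mu=(\Psi_g)_\#\mu'=\pi^{-1}+G_\tau$. By Lemma D.1, $\|A\mu-A\mu'\|\le\kappa$. Every method therefore has error at least $\frac12W_2(\mu,\mu')$ on one of them.

The function $G_\tau\circ\Psi$ has Lipschitz constant bounded independently of $\tau$, and its integral against $\mu-\mu'$ equals $\|G_\tau\|_{L^2}^2$. By (D.1), $W_2(\mu,\mu')\ge c\tau^{-3}$. $\square$
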